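# A Short Proof of Parameter Convergence in Cooperative Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Wensing and Slotine: a connected team of adaptively controlled manipulators identifies a common load whenever its regressors are collectively persistently exciting. We keep their assumptions of bidirectional coupling and bounded desired motions with uniformly continuous accelerations. The proof bounds the parameter error by the energy dissipated in a single time window, using the Cauchy–Schwarz inequality and one integration by parts. Neither tracking convergence nor asymptotic consensus has to be established first. The same bound shows that convergence is exponential, at a rate that may depend on the initial conditions. With small additions, the argument also recovers their convergence results for jointly connected switching networks, constant delays on fixed links, and composite adaptation.

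## I. Introduction

Robots that exchange their estimates over a network can learn a model that none of them could learn alone. Wensing and Slotine [1] made this precise for manipulators that carry copies of one unknown load and use the adaptive controller of [2]. Their main theorem [1, Thm. 3] says that all estimates converge to the true parameters if the regressors of the team, taken together, are persistently exciting. Their proof first obtains tracking and consensus from Barbalat's lemma, and then imports the step from tracking to identification from earlier single-robot theory. Switching and delays each require a further consensus analysis.

Collective excitation conditions were studied earlier by Chen et al. [3], who proved exponential stability for a class of cooperative adaptive systems, and by Papusha et al. [4] for gradient identification. For a single system, the step from excitation to convergence has been treated by direct trajectory arguments [5], uniform complete observability [6], limiting equations [7], Matrosov-type theorems [8], and strict Lyapunov functions [9]. None of these results is needed here.

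We replace the chain of limit arguments with one estimate. Suppose the Lyapunov function drops by $\delta^2$ over a window. Then, throughout the window, all parameter errors lie within $O(\delta)$ of one constant vector. Some robot is excited in the direction of that vector at some instant, and its equation of motion forces the vector itself to be $O(\delta)$. Since $\delta\to0$, the theorem follows.

The individual devices have precedents. The closest is the proof of Narendra and Annaswamy [10, Thm. 2.16], reproduced in [11], which freezes the parameter error over a window for a static regression. That an excited parameter error must soon produce a state error goes back to Morgan and Narendra [5]. Removing a derivative with a weight that vanishes at its endpoints is Shinbrot's modulating-function device [12]. The Lyapunov functions are those of [1]. Our contribution is to combine these into one inequality, independent of the update law, from which the convergence theorems of [1] follow in a few lines each.

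Section II sets up the model and proves the inequality. Section III illustrates it on the centralized law, and Section IV proves the main theorem, using Section II only. Sections V and VI add switching, delays, and composite adaptation. Section VII compares the proof with earlier ones.

## II. Preliminaries

### A. Direct Adaptive Control: Setup

Robots $i=1,\dots,n$ obey
$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .$$
As usual, the model is smooth, periodic in the revolute angles, and affine in the unknown load parameters $a$. The matrix $H_i$ is symmetric positive definite, and $\dot H_i-2C_i$ is skew-symmetric.

Throughout, as in [1, Sec. II and Remark 1], the desired motions $q_{i,d},\dot q_{i,d},\ddot q_{i,d}$ are bounded and $\ddot q_{i,d}$ is uniformly continuous. For boundedness, revolute angles may be read modulo $2\pi$. All gain matrices named $K$ or $P$ are constant, symmetric, and positive definite. We write $|x|_K^2=x^TKx$.

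With $-\Lambda$ Hurwitz, define
$$\tilde q_i=q_i-q_{i,d},\qquad \dot q_{i,r}=\dot q_{i,d}-\Lambda\tilde q_i,\qquad s_i=\dot{\tilde q}_i+\Lambda\tilde q_i .$$
Robot $i$ holds an estimate $\hat a_i$, with error $\tilde a_i=\hat a_i-a$. It applies the torque $\tau_i=\hat H_i\ddot q_{i,r}+\hat C_i\dot q_{i,r}+\hat g_i-K_{D_i}s_i$, where hats denote the model evaluated at $\hat a_i$. The closed loop is
$$H_i\dot s_i+(C_i+K_{D_i})s_i=Y_i\tilde a_i, \tag{1}$$
with regressor $Y_i=Y_i(\ddot q_{i,r},\dot q_{i,r},\dot q_i,q_i)$. By skew-symmetry,
$$\frac{d}{dt}\,\tfrac12 s_i^TH_is_i=-|s_i|^2_{K_{D_i}}+\tilde a_i^TY_i^Ts_i . \tag{2}$$

### B. Direct Adaptive Control: Signal Bounds

For each update law below, the Lyapunov function shows at once that $\tilde a_i$ and $s_i^TH_is_i$ are bounded and that $s_i\in\mathcal L_2$. We record the routine consequences.

The stable filter $\dot{\tilde q}_i=-\Lambda\tilde q_i+s_i$ keeps $\tilde q_i$ bounded. Hence $q_i$ stays in a compact set, $H_i^{-1}$ is bounded, and so are $s_i$ and $\dot{\tilde q}_i$. All arguments of $Y_i$ are therefore bounded, and solutions exist for all $t\ge0$. By (1), $\dot s_i$ is bounded, and hence so is $\ddot{\tilde q}_i$. The arguments of $Y_i$ are thus uniformly continuous in time. In summary:

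**(B)** *The matrices $H_i$, $H_i^{-1}$, $\dot H_i$, $C_i$, $Y_i$ are bounded, and $t\mapsto Y_i(t)$ is uniformly continuous.*

We always work along one fixed solution. Constants, including those in $O(\cdot)$ and in exponential rates, may depend on that solution but never on $t$.

### C. An Inequality for Collective Excitation

**Definition 1 (Collective Persistency of Excitation [1]).** The family $\{Y_1,\dots,Y_n\}$ is collectively persistently exciting, with window $T>0$ and level $\alpha>0$, if
$$\frac1T\sum_{i}\int_t^{t+T}|Y_i(r)\theta|^2\,dr\ \ge\ \alpha|\theta|^2 \tag{3}$$
for all $t\ge0$ and all vectors $\theta$.

The next lemma says that an excited team cannot track well while sharing a large constant parameter error.

**Lemma 1 (Bound on a Shared Error).** *Assume (1) and (B), and fix $T,\alpha>0$. There is a constant $\kappa$ such that every pair $(t,\theta)$ satisfying (3) also satisfies*
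$$|\theta|\le\kappa\sum_i\int_t^{t+T+1}\big(|s_i|+|\tilde a_i-\theta|\big)\,dr . \tag{4}$$

*Proof.* Let $\mu=\sqrt{\alpha/n}$. By (B), fix $h\in(0,1]$ such that each $Y_i$ varies by at most $\mu/2$ in operator norm on every interval of length $h$. By (3), there are a robot $i$ and an instant $\sigma\in[t,t+T]$ with $|Y_i(\sigma)\theta|\ge\mu|\theta|$.

On $J=[\sigma,\sigma+h]$, the weight $\phi(r)=6(r-\sigma)(\sigma+h-r)/h^3$ is nonnegative, has integral one, and vanishes at both ends. Therefore
$$
\begin{aligned}
Y_i(\sigma)\theta={}&\int_J\phi\,[Y_i(\sigma)-Y_i]\,\theta\,dr+\int_J\phi\,Y_i(\theta-\tilde a_i)\,dr\\
&+\int_J\big[\phi\,(C_i+K_{D_i}-\dot H_i)-\dot\phi\,H_i\big]s_i\,dr ,
\end{aligned}
$$
because the last integral equals $\int_J\phi\,Y_i\tilde a_i\,dr$, by (1) and integration by parts.

The left side has norm at least $\mu|\theta|$, while the first integral has norm at most $\mu|\theta|/2$. In the other two integrals, the matrices multiplying $\theta-\tilde a_i$ and $s_i$ are bounded independently of $t$ and $\theta$. This gives (4). ∎

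## III. Analysis of the Synchronous Update Law

The use of Lemma 1 is easiest to see when all robots share one estimate $\hat a$, updated by
$$\dot{\hat a}=-P\sum_iY_i^Ts_i . \tag{5}$$
By (2), the function $V=\frac12|\tilde a|^2_{P^{-1}}+\frac12\sum_is_i^TH_is_i$ satisfies $\dot V=-\sum_i|s_i|^2_{K_{D_i}}$, so (B) holds.

**Theorem 1 (Convergence with a Shared Estimate [1, Thms. 1 and 2]).** *For the system (1), (5), collective persistency of excitation of $\{Y_i\}$ implies $\tilde a\to0$.*

*Proof.* Let $I=[t,t+T+1]$, and let $\delta^2$ be the drop of $V$ over $I$. Cauchy–Schwarz gives $\int_I|s_i|=O(\delta)$. By (5), $\tilde a$ then stays within $O(\delta)$ of $\theta=\tilde a(t)$ on $I$, and Lemma 1 gives $|\tilde a(t)|=O(\delta)$. Since $V$ is nonincreasing and nonnegative, $\delta\to0$ as $t\to\infty$. ∎

## IV. Parameter Convergence for Networked Update Laws

Now let each robot keep its own estimate and communicate with its neighbors $\mathcal N_i$ in an undirected graph:
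$$\dot{\hat a}_i=-P_i\Big[Y_i^Ts_i-\sum_{j\in\mathcal N_i}K_{ij}d_{ij}\Big]. \tag{6}$$
Here $d_{ij}=\hat a_j-\hat a_i=\tilde a_j-\tilde a_i$ and $K_{ij}=K_{ji}$. The all-to-all law of [1, Thm. 3] is the case of the complete graph with $K_{ij}=K/n$.

### A. Analysis

Take
$$V=\frac12\sum_i\Big(s_i^TH_is_i+|\tilde a_i|^2_{P_i^{-1}}\Big). \tag{7}$$
Using (2) and (6), and adding the terms for $(i,j)$ and $(j,i)$, we obtain
$$\dot V=-\sum_i|s_i|^2_{K_{D_i}}-\frac12\sum_i\sum_{j\in\mathcal N_i}|d_{ij}|^2_{K_{ij}} . \tag{8}$$
In particular, (B) holds.

### B. The Main Theorem

**Theorem 2 (Convergence with Decentralized Updates; cf. [1, Thm. 3]).** *For the system (1), (6) on a connected graph, collective persistency of excitation of $\{Y_i\}$ implies that every $\tilde a_i$ and $s_i$ tends to zero exponentially.*

*Proof.* Fix $t\ge0$ and put
$$L=T+1,\qquad I=[t,t+L],\qquad \delta=\sqrt{V(t)-V(t+L)},\qquad\theta=\tilde a_1(t).$$
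By (8) and Cauchy–Schwarz, $\int_I|s_i|=O(\delta)$, and $\int_I|d_{ij}|=O(\delta)$ on every link. By (6), also $\int_I|\dot{\tilde a}_i|=O(\delta)$.

Thus neighboring estimates are $O(\delta)$ apart at some instant of $I$, and no estimate moves by more than $O(\delta)$ during $I$. Following a path from robot 1 to robot $i$ gives
$$\sup_I|\tilde a_i-\theta|=O(\delta)\qquad\text{for all } i. \tag{9}$$
Lemma 1 now yields $|\theta|=O(\delta)$, so $\sup_I|\tilde a_i|=O(\delta)$. Since $V$ is nonincreasing and nonnegative, $\delta\to0$ as $t\to\infty$. Hence $\tilde a_i\to0$, which is the conclusion of [1, Thm. 3].

For the rate, combine $\sup_I|\tilde a_i|=O(\delta)$ with $\int_I|s_i|^2=O(\delta^2)$. For some constant $c>0$,
$$V(t+L)\le\int_{t+L-1}^{t+L}V\,dr\le c\,\delta^2=c\,[V(t)-V(t+L)]. \tag{10}$$
So $V(t+L)\le\frac{c}{1+c}V(t)$ for all $t$, and $V$ decays exponentially. ∎

**Remark 1.** The last paragraph of the proof applies unchanged to Theorem 1, so convergence is exponential there too.

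## V. Parameter Convergence with Switching and Time Delays

The proof above used each link at only one instant of the window. This makes it insensitive to whether a link is always present, or delivers its data late.

Let the neighbor sets $\mathcal N_i(t)$ in (6) vary measurably in time, with $j\in\mathcal N_i(t)$ exactly when $i\in\mathcal N_j(t)$. For constant delays $T_{ji}\ge0$ and continuous initial histories, redefine
$$d_{ij}(t)=\hat a_j(t-T_{ji})-\hat a_i(t).$$
We assume that **each link is either permanently active or free of delay in both directions**. Fix $T_c,t_d>0$. Call a time $t$ *connected* if the links that are active for a total time of at least $t_d$ during $[t,t+T_c]$ connect all the robots.

### A. Analysis

Following [1], [13], add to $V$ in (7) the energy stored in the delayed links,
$$\frac12\sum_i\sum_{j\in\mathcal N_i(t)}\int_{t-T_{ji}}^t|\tilde a_j(r)|^2_{K_{ij}}\,dr .$$
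Switching links contribute zero to this sum, so $V$ has no jumps.

Write $y=\tilde a_j(t-T_{ji})$, so that $d_{ij}=y-\tilde a_i$. An active ordered pair $(i,j)$ contributes to $\dot V$ the amount
$$\tilde a_i^TK_{ij}(y-\tilde a_i)+\tfrac12|\tilde a_j|^2_{K_{ij}}-\tfrac12|y|^2_{K_{ij}}
=\tfrac12\Big(|\tilde a_j|^2_{K_{ij}}-|\tilde a_i|^2_{K_{ij}}\Big)-\tfrac12|d_{ij}|^2_{K_{ij}} .$$
The terms in parentheses cancel against those of $(j,i)$. Thus (8) holds almost everywhere, and (B) follows.

### B. Convergence

**Theorem 3 (Convergence with Switching or Delayed Links).** *In the setting of this section, let $\{Y_i\}$ be collectively persistently exciting. If there are arbitrarily large connected times, then every $\tilde a_i$ and $s_i$ tends to zero. If all times are connected, the convergence is exponential.*

*Proof.* Let $L=1+\max\{T,T_c,\max_{i,j}T_{ij}\}$. Take a connected time $t$, and define $I,\delta,\theta$ as in Theorem 2. As there, $\int_I|s_i|$ and $\int_I|\dot{\tilde a}_i|$ are $O(\delta)$, as is the integral of $|d_{ij}|$ over the part of $I$ where the link is active.

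Each link of the connecting graph therefore has an instant $r\in I$ with $|d_{ij}(r)|=O(\delta)$. A delayed link is always active, so for it we may take $r\in[t+L-1,t+L]$, which ensures $r-T_{ji}\in I$. Since each estimate moves by only $O(\delta)$ on $I$, (9) follows, and Lemma 1 gives $|\theta|=O(\delta)$.

For times in $[t+L-1,t+L]$, the added terms of $V$ involve only values of $\tilde a_j$ on $I$. Hence (10) holds at every connected $t$. Since $\delta\to0$ and $V$ is nonincreasing, both claims follow. ∎

**Remark 2.** A fixed connected graph with constant delays [1, Thm. 5] has all times connected, with $T_c=t_d=1$. In [1, Thm. 4] there are no delays, and switches are more than $t_d$ apart. The union graph is connected over each of the intervals $[t_{i_k},t_{i_{k+1}})$, whose endpoints are switching times and whose lengths are at most some $B$. Every window of length $T_c=t_{i_1}+2B$ contains one of these intervals, so all times are connected there as well. Both theorems thus follow, with exponential convergence.

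## VI. Extension to Composite Adaptation

Suppose robot $i$ also measures a modeling error $e_i=W_i\tilde a_i$, where $W_i$ is bounded whenever $q_i$ and $\dot q_i$ are. The filtered torque and filtered energy regressors of [1] have this property, since they come from stable filters driven by smooth functions of $(q_i,\dot q_i)$. In the setting of Section V, use
$$\dot{\hat a}_i=-P_i\Big[Y_i^Ts_i+W_i^Te_i-\sum_{j\in\mathcal N_i(t)}K_{ij}d_{ij}\Big]. \tag{11}$$
This adds $-\sum_i|e_i|^2$ to (8). So (B) holds, and each $W_i$ is bounded.

**Theorem 4 (Convergence with Composite Updates; cf. [1, Thm. 6]).** *For the system (1), (11), Theorem 3 remains true when only the joint family $\{Y_1,\dots,Y_n,W_1,\dots,W_n\}$ is assumed collectively persistently exciting. If $\{W_i\}$ alone is collectively persistently exciting with level $\alpha$, and all times are connected, then*
$$V(t+L)\le\Big(1+\frac{\alpha}{c_0(1+\alpha)}\Big)^{-1}V(t).$$
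*Here $L$ is as in the proof of Theorem 3, and $c_0$ depends only on $T$, the gains, the network constants, and bounds on $H_i,Y_i,W_i$.*

*Proof.* Let $t$ be connected. Since $\int_I|e_i|^2\le\delta^2$, the new term in (11) moves each estimate by only $O(\delta)$, so (9) still holds. From $W_i\theta=e_i+W_i(\theta-\tilde a_i)$ we get
$$\frac1T\sum_i\int_t^{t+T}|W_i\theta|^2\,dr=O(\delta^2). \tag{12}$$
Let $\alpha$ be the level of the joint family. If the left side of (12) is at least $\alpha|\theta|^2/2$, then $|\theta|=O(\delta)$. Otherwise $(t,\theta)$ satisfies (3) with level $\alpha/2$, and Lemma 1 gives $|\theta|=O(\delta)$. In both cases (10) follows as before.

If $\{W_i\}$ alone has level $\alpha$, then (12) gives $\alpha|\theta|^2=O(\delta^2)$ without Lemma 1. So (10) holds with $c=c_0(1+1/\alpha)$, which is the stated bound. ∎

**Remark 3.** The statement of [1, Thm. 6] cites the equation numbers of the delayed direct law, although its title and context concern the composite law. We read it as a statement about the composite law. Theorem 4 covers that law with or without delays.

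## VII. Comparison with Earlier Proofs

Both the original proofs and ours start from the Lyapunov identity and the signal bounds. The table lists what each needs after that point.

| Result in [1] | Original argument | Present argument |
|---|---|---|
| Thm. 3 (main) | A bound on $\ddot V$, Barbalat's lemma, the kernel of a block Laplacian, and two steps quoted from single-robot theory | Cauchy–Schwarz and Lemma 1, proved here |
| Thm. 4 (switching) | In addition, exponential stability of switched consensus and an input–output stability theorem | One active instant per link |
| Thm. 5 (delays) | In addition, an analysis of periodic limits of wave variables | A longer window |
| Thm. 6 (composite) | Stated without a separate proof | Estimate (12) |

One could also complete the original proof of the main theorem along textbook lines. Barbalat's lemma would be applied to $\dot V$ to get tracking and consensus, and again to $\dot s_i$ to get $Y_i\tilde a_i\to0$. The error would then still have to be frozen over a window in order to use (3). That route takes three successive limits and gives no rate. Its first step must also be reworked under switching, where $\dot V$ jumps. Lemma 1 removes both Barbalat steps, because it needs $s_i$ to be small only in integral, which the Lyapunov identity supplies directly.

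## VIII. Conclusion

Under the assumptions of Wensing and Slotine, the parameter error of an excited, connected team is bounded by a constant times the square root of the energy dissipated in one window. This estimate yields their convergence results for centralized, networked, switching, delayed, and composite updates, with an exponential rate along each solution. We make no claim that the rate is uniform over all initial conditions. Time-varying delays, and links that both switch and delay, are not treated, since the identity (8) is not available for them.

## References

[1] P. M. Wensing and J.-J. Slotine, "Cooperative adaptive control for cloud-based robotics," arXiv:1709.07112, 2017.

[2] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, 1987.

[3] W. Chen, C. Wen, S. Hua, and C. Sun, "Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus," *IEEE Trans. Automatic Control*, vol. 59, 2014.

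[4] I. Papusha, E. Lavretsky, and R. M. Murray, "Collaborative system identification via parameter consensus," *American Control Conference*, 2014.

[5] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

[6] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Automatic Control*, vol. 22, 1977.

[7] Z. Artstein, "Uniform asymptotic stability via the limiting equations," *J. Differential Equations*, vol. 27, 1978.

[8] A. Loría, E. Panteley, D. Popović, and A. R. Teel, "Persistency of excitation for uniform convergence in nonlinear control systems," arXiv:math/0301335, 2003.

[9] F. Mazenc, M. de Queiroz, and M. Malisoff, "Uniform global asymptotic stability of a class of adaptively controlled nonlinear systems," *IEEE Trans. Automatic Control*, vol. 54, 2009.

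[10] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice Hall, 1989.

[11] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky, and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," *SIAM J. Control Optim.*, vol. 56, 2018.

[12] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[13] W. Wang and J.-J. E. Slotine, "Contraction analysis of time-delayed communications and group cooperation," *IEEE Trans. Automatic Control*, vol. 51, 2006.
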